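\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\tO}{\tilde{O}}

\title{Communication-Free Feedback Constrained Optimization of Unknown Networks in Near-Optimal Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a network of agents can solve an unknown constrained convex problem without exchanging messages, in nearly the time needed to measure the constraints to the required accuracy. Each agent sees only noisy evaluations of its own cost and of the constraints it takes part in. Suppose that each function depends on at most $d$ scalar variables and that each agent enters at most $\Delta$ constraints. The proposed method, termed cut-and-bid dynamics (CBD), settles with high probability after $\tO(\Delta d^6/\epsilon^2)$ steps. The final point violates no constraint by more than $\epsilon$, and its cost per agent exceeds the optimum by at most $\epsilon$. The number of agents $N$ enters only through logarithms, and the hard constraints hold at every step. The functions need only be convex, continuous and bounded. We assume no smoothness, no Slater point, and no lower bound on the influence of an agent on a constraint. Even a central controller needs $\Omega(\epsilon^{-2}\log N)$ steps, so for fixed $d$ and $\Delta$ the time is optimal up to logarithmic factors.
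\end{abstract}

\section{Introduction}

This paper studies how long it takes a group of agents to steer an unknown physical network to the solution of a constrained optimization problem, when measurements are all that they share. Chen, Poveda and Li \cite{chen} formulated this problem for power grids, buildings and communication networks. In their setting, each agent keeps its action in a hard feasible set, and observes the values of its own cost and of the coupling constraints that involve it. Their decentralized projected primal-dual zeroth-order dynamics (P-PDZD) uses only this information. Its analysis concerns practical stability and gives no bound on the time. Two obstacles stand in the way of a good bound. The first is the \emph{size of the network}, since the cost of derivative-free optimization normally grows polynomially with the total dimension $n$. The second is the \emph{lack of communication}, since statistically efficient methods choose each query jointly from all past data.

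Methods based on gradient estimation are easy to distribute, but they are slow under noise. One-point gradient descent \cite{flaxman} has a guarantee of order $\epsilon^{-4}$. For cooperative agents with smooth convex costs, Tang, Ren and Li \cite{tang} obtain $\tO(n^2/\epsilon^4)$ iterations times a network delay factor, and $\epsilon^{-3}$ in place of $\epsilon^{-4}$ if the optimum is known to be interior. Coupled constraints are treated in \cite{duan}, and networked feedback optimization in \cite{wang}. These three methods pass messages over a communication graph. The learning rule of Marden, Young and Pao \cite{marden} needs no messages, but it concerns finite action sets and its guarantee is asymptotic.

The optimal dependence $\epsilon^{-2}$ is attained by centralized convex bandit algorithms \cite{agarwal,fokkema}. The method of \cite{fokkema} uses $\tO(n^3/\epsilon^2)$ evaluations, and $\Omega(n^2/\epsilon^2)$ are necessary for unstructured problems \cite{shamir}. For sums of low-dimensional functions, Dong, Jiang, Lee, Padmanabhan and Ye \cite{dong} combine cutting planes with an interior-point method, so that the total number of oracle calls is nearly linear in the sum of the dimensions. Their method uses exact subgradients and a global computation at each step. Its distributed version \cite{ghadiri} uses a shared blackboard.

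Agents can also signal through the plant, an idea that goes back to \cite{wits} and is used in multi-player bandits \cite{boursier}. Here, however, the channel is the unknown function itself. An agent that can move a noisy reading by only $\sigma$ needs about $\sigma^{-2}$ steps per bit, and it cannot be ignored unless $\sigma$ is below $\epsilon$. Moreover, $\sigma$ is unknown and depends on the actions of the other agents. Simulating a message-passing algorithm can therefore cost an extra factor of $\epsilon^{-2}$.

In this paper, we show that on sparse networks both obstacles cost only logarithmic factors. We develop the cut-and-bid dynamics (CBD), which has the following properties.
\begin{itemize}
\item[1)] \emph{(Communication-Free).} After an offline configuration that does not depend on the unknown functions, the agents use only the measurements of \cite{chen}, corrupted by noise. Their influence on these measurements may be arbitrarily weak.
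\item[2)] \emph{(Near-Optimal Time).} CBD settles in $\tO(\Delta d^6/\epsilon^2)$ steps on every network with local dimension $d$ and degree $\Delta$ (Theorem~\ref{thm:main}). No central controller can improve the dependence on $\epsilon$ and $N$ by more than logarithmic factors (Proposition~\ref{prop:lower}). To our knowledge, the rate $\epsilon^{-2}$ is new under this information pattern even for two agents.
\item[3)] \emph{(Constraints).} Every applied action is in its hard feasible set. The final guarantee holds for each coupling constraint separately, and it does not depend on the size or the existence of Lagrange multipliers.
\item[4)] \emph{(Local Mistake Bound).} Each local model is corrected only $\tO(d)$ times, and the squared relative price corrections on each edge sum to $\tO(d)$, whatever the size of the network (Theorem~\ref{thm:mistake}). This is the main technical result.
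\end{itemize}

Two ideas are taken from earlier work. Cutting local outer approximations at the mean of an exponentially tilted measure follows \cite{dong}, which builds on the entropic barrier \cite{bubeck}. Increasing the weight of a violated constraint follows Clarkson \cite{clarkson}. We combine them in a potential function that tolerates missed corrections, and we arrange that an agent's contribution to a constraint violation provides the channel over which it is corrected.

Section~\ref{sec:problem} states the problem, Section~\ref{sec:alg} constructs the algorithm, Section~\ref{sec:analysis} gives its guarantees, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\vspace{2pt}
\noindent\textbf{Notations.} We write $[N]:=\{1,\dots,N\}$ and $r_+:=\max\{r,0\}$. A convex body is a compact convex set with nonempty interior. The symbol $\tO$ hides a universal polynomial in $\log(Nd\Delta/(\epsilon\zeta))$, where $\zeta$ is the failure probability.

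\section{Problem Formulation and Application Examples}\label{sec:problem}

\subsection{Problem Formulation}

Agent $i\in[N]$ chooses an action $x_i\in\R^{n_i}$. The agents cooperate to solve
\begin{subequations}\label{eq:prob}
\begin{align}
\text{Obj.}\ \ &\min_x\ f(x):=\sum_{i=1}^N f_i(x_i)\\
\text{s.t.}\ \ &x_i\in\sX_i,\quad i\in[N],\label{eq:hard}\\
&g_j(x_{\sS_j})\le0,\quad j\in[m].\label{eq:soft}
\end{align}
\end{subequations}
Here $\sS_j\subseteq[N]$ is the nonempty scope of constraint $j$, and $x_{\sS_j}:=(x_i)_{i\in\sS_j}$. Let $\sX_{\sS_j}:=\prod_{i\in\sS_j}\sX_i$ and $\sJ_i:=\{j:i\in\sS_j\}$. The \emph{local dimension} $d$ and the \emph{degree} $\Delta$ are positive integers with
\[
n_i\le d,\qquad \sum_{i\in\sS_j}n_i\le d,\qquad |\sJ_i|\le\Delta\qquad\text{for all }i,j.
\]
As in \cite{chen}, the constraints \eqref{eq:hard} are hard, while \eqref{eq:soft} may be violated until the system settles.

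\begin{assumption}\label{ass:convex}
(Convexity). Each $\sX_i$ is a convex body. The functions $f_i:\sX_i\to[-1,1]$ and $g_j:\sX_{\sS_j}\to[-1,1]$ are convex and continuous, and problem \eqref{eq:prob} is feasible.
\end{assumption}

Let $x^*$ be an optimal solution and $f^*:=f(x^*)$. A point $x\in\prod_i\sX_i$ is an \emph{$\epsilon$-solution} if
\[
f(x)\le f^*+\epsilon N\qquad\text{and}\qquad g_j(x_{\sS_j})\le\epsilon\quad\text{for every }j\in[m].
\]

\begin{assumption}\label{ass:info}
(Available Information). In each time step, every agent $i$ applies an action in $\sX_i$. It then reads one noisy value of $f_i$, and one of $g_j$ for each $j\in\sJ_i$, at the applied actions. All members of $\sS_j$ receive the same reading of $g_j$. Nothing else passes between the agents. The noise is additive, independent across steps, and independent of the agents' random seed. Each noise variable $\xi$ satisfies $\E e^{\lambda\xi}\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
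\end{assumption}

\begin{assumption}\label{ass:config}
(Offline Configuration). The constraints are colored with $\chi\ge1$ colors, so that constraints of equal color have disjoint scopes. The agents share a clock, a random seed, and the numbers $N,d,\Delta,\chi,\epsilon,\zeta$. For each $j\in\sJ_i$, agent $i$ knows the color of $j$, the scope $\sS_j$, and the set $\sX_{\sS_j}$.
\end{assumption}

\begin{remark}\normalfont
The configuration carries no information about $f_i$ or $g_j$.
\begin{itemize}
\item[1)] The colors and the seed play the role of the preassigned probing frequencies in \cite{chen}. Each scope meets at most $d(\Delta-1)$ others, so greedy coloring gives $\chi\le d\Delta$.
\item[2)] Knowledge of $\sX_{\sS_j}$ is not needed in \cite{chen}. However, Assumption~\ref{ass:convex} is invariant under affine changes of each agent's coordinates. An agent whose feasible set is an interval or a box can thus present it as the unit cube and keep its true limits private.
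\end{itemize}
\end{remark}

\subsection{Application Examples}

\subsubsection{Sparse Networks}
In the thermal control example of \cite{chen}, the temperature of a zone depends on the power used in a few nearby zones. In the flow control example, $d$ is the largest number of sources on a link and $\Delta$ is the longest route. When these numbers stay bounded and the maps are convex, our time bound grows only polylogarithmically with the system. For dense problems, such as voltage control, it holds with $d=\sum_in_i$.

\subsubsection{Weak Coupling}
On $[0,1]^2$, let $g(x_1,x_2)=(\sigma-x_1)_++x_2-\frac12$ with $\sigma=10\epsilon$. The action of agent 1 matters at accuracy $\epsilon$. Yet this agent can change the reading by at most $\sigma$. Under unit Gaussian noise, it can send only polylogarithmically many bits in a run of $\tO(\epsilon^{-2})$ steps. A large network may contain such links at every strength between $\epsilon$ and $1$.

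\section{Communication-Free Feedback Algorithm Design}\label{sec:alg}

The algorithm works in rounds, each made of several time steps. We first define the local models and the points that they propose. We then describe the two experiments performed in a round, and finally the updates. Fix $\epsilon,\zeta\in(0,\frac12]$ and set
\begin{equation}\label{eq:par}
\begin{gathered}
\rho:=\frac{\epsilon}{10},\qquad B:=(d+1)\log\frac1\rho,\qquad \gamma:=\frac1{36B},\qquad K:=\Big\lceil\log_2\frac d\rho\Big\rceil,\\
\zeta_0:=\frac{\zeta}{11N\Delta dKR},\qquad M:=72B\log\frac1{\zeta_0}.
\end{gathered}
\end{equation}
The number of rounds $R$ is the least positive integer with
\begin{equation}\label{eq:R}
R\ge16d^2M/\rho^2 .
\end{equation}
Since $M$ is logarithmic in $R$, we have $M=\tO(d)$ and $R=\tO(d^3/\epsilon^2)$. All ties below are broken by a fixed measurable rule.

\subsection{Local Models and Proposals}

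There is one \emph{node} for each agent $i$ and a separate node for each constraint $j$. A node of either kind is denoted by $a$. An \emph{edge} is a pair $(i,j)$ with $i\in\sS_j$. Each node has a domain $W_a$ and an unknown convex function $h_a\le2$:
\[
W_i:=\sX_i\times[-1,1],\quad h_i(x,s):=f_i(x)-s;\qquad\quad W_j:=\sX_{\sS_j},\quad h_j:=g_j .
\]
Node $a$ stores a convex body $P_a\subseteq W_a$ and a weight $\theta_a$. Edge $(i,j)$ stores an affine \emph{price} $p_{ij}:\R^{n_i}\to\R$ and a weight $\eta_{ij}$. Initially $P_a=W_a$, $p_{ij}=0$ and $\theta_a=\eta_{ij}=1/\Delta$. In round $t$, each node has an affine cost $c_a$ and a temperature $\tau_a$:
\begin{subequations}\label{eq:cost}
\begin{align}
c_i(x,s)&:=\rho\,t\,s+\sum_{j\in\sJ_i}p_{ij}(x),& \tau_i&:=1+\theta_i+\sum_{j\in\sJ_i}\eta_{ij},\\
c_j(z)&:=-\sum_{i\in\sS_j}p_{ij}(z_i),& \tau_j&:=\theta_j+\sum_{i\in\sS_j}\eta_{ij}.
\end{align}
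\end{subequations}
Let $\pi_a$ be the log-concave probability measure on $P_a$ with density proportional to $e^{-c_a/\tau_a}$. Its mean $w_a$ is the \emph{proposal} of node $a$, and lies in the interior of $W_a$. We write $w_i=(x_i,s_i)$ and $w_j=(z_{ij})_{i\in\sS_j}$, with a superscript $t$ when the round matters.

Node $i$ is private to agent $i$. Every member of $\sS_j$ keeps a copy of node $j$ and of its edges. These will be updated using only the seed and the readings of $g_j$, so the copies stay identical. Thus $w_j$ is known throughout $\sS_j$, while $x_i$ is computed by agent $i$ alone.

\subsection{Audits}

The first experiment tests whether a proposal violates its own function.

\begin{lemma}\label{lem:audit}
Let $D$ be a convex body of dimension at most $d$, let $z$ be an interior point, and let $\delta\ge\rho$. Let $F:D\to[-1,1]$ be convex and continuous. There is a procedure that uses $\tO(d^4/\delta^2)$ noisy evaluations in $D$, a number fixed in advance, and returns an affine function $\ell$. With probability at least $1-\zeta_0$, it satisfies $\ell\le F$ on $D$ and $\ell(z)\ge F(z)-\delta$.
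\end{lemma}

An \emph{audit} of node $j$ at accuracy $\delta$ applies this procedure to $g_j$ at $w_j$ and sets $\ell_j:=\ell$. All members of $\sS_j$ run it with the same seed and readings, and each applies its own block of every query. An audit of node $i$ applies it to $f_i$ at $x_i$ and sets $\ell_i(x,s):=\ell(x)-s$. The audit is \emph{correct} if
\begin{equation}\label{eq:correct}
\ell_a\le h_a\ \text{ on }W_a,\qquad \ell_a(w_a)\ge h_a(w_a)-\delta .
\end{equation}

\subsection{Bids and Polls}

The second experiment lets agent $i$ report a disagreement between $x_i$ and $z_{ij}$. We measure the disagreement relative to the boundary of $\sX_i$.

\begin{lemma}\label{lem:span}
Let $z$ be an interior point of $\sX_i$. There are nonconstant affine functions $\phi_1,\dots,\phi_{n_i}$, depending only on $\sX_i$ and $z$, with $\phi_k\ge0$ on $\sX_i$ and $\phi_k(z)=1$, such that every $x\in\sX_i$ can be written as
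\[
x=(1-\alpha)z+\alpha v,\qquad v\in\sX_i,\qquad 0\le\alpha\le\min\Big\{1,\ n_i\max_k|\phi_k(x)-1|\Big\}.
\]
\end{lemma}

For example, if $\sX_i=[0,1]$ and $z\le\frac12$, one can take $\phi_1(x)=x/z$. On edge $(i,j)$, apply the lemma with $z=z_{ij}$ and $x=x_i$. This gives functions $\phi_{ij,k}$ known to all of $\sS_j$, and a pair $(\alpha_{ij},v_{ij})$ known to agent $i$.

Agent $i$ picks an index $k$ that maximizes $|\phi_{ij,k}(x_i)-1|$. If this maximum is below $2^{-K}$, the agent makes no bid and we put $b_{ij}:=0$. Otherwise its \emph{bid} is $(k,b_{ij})$. Here $b_{ij}$ has the sign of $\phi_{ij,k}(x_i)-1$, and $|b_{ij}|$ is the largest element of $\{1,\frac12,\dots,2^{-K}\}$ not exceeding the maximum. In both cases,
\begin{equation}\label{eq:bid}
b_{ij}\big(\phi_{ij,k}(x_i)-1\big)\ge b_{ij}^2,\qquad \alpha_{ij}\le n_i\big(2|b_{ij}|+\rho/d\big).
\end{equation}

A \emph{poll} of edge $(i,j)$ at accuracy $\delta$ has one reference block and one block for each of the $2n_i(K+1)$ possible bids. Each block lasts $\lceil50d^2\delta^{-2}\log(2/\zeta_0)\rceil$ steps.
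\begin{itemize}
\item Throughout the poll, each member $l<i$ of $\sS_j$ applies $x_l$, and each member $l>i$ applies $z_{lj}$.
\item Agent $i$ applies $v_{ij}$ in the block of its bid, and $z_{ij}$ in all other blocks.
\item The first possible bid whose average reading of $g_j$ exceeds the reference average by more than $\delta/(2d)$ is \emph{accepted}. There may be none.
\end{itemize}
Let $G_{ij}(y)$ be the value of $g_j$ when agent $i$ applies $y$ and the other members act as in this poll. The strength of the signal is
\begin{equation}\label{eq:sigma}
\sigma_{ij}:=G_{ij}(v_{ij})-G_{ij}(z_{ij})\in[-2,2].
\end{equation}
No agent needs to know $\sigma_{ij}$. All members of $\sS_j$, including the bidder, observe the same outcome of the poll.

\subsection{Cut-and-Bid Dynamics}

For $t=0,\dots,R-1$, the agents perform the following round.
\begin{itemize}
\item[1)] \emph{(Propose).} Compute all proposals and bids.
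\item[2)] \emph{(Draw an accuracy).} From the common seed, draw a fresh $V_t\in[0,2]$ with $\Pr(V_t\le r)=r^2/4$. Set $\delta_t:=\rho+d\,V_t$.
\item[3)] \emph{(Measure).} Audit all agent nodes in parallel at accuracy $\delta_t$. Then take the colors in turn. For all constraints $j$ of the current color in parallel, audit node $j$ and poll its edges one by one, at accuracy $\delta_t$. Experiments are padded to a common length, and an idle agent applies $x_i$.
\item[4)] \emph{(Cut).} At every node with $\ell_a(w_a)>2\rho$, set
\begin{equation}\label{eq:cut}
P_a\leftarrow P_a\cap\{w:\ell_a(w)\le\ell_a(w_a)\},\qquad \theta_a\leftarrow(1+\gamma)\theta_a .
\end{equation}
\item[5)] \emph{(Adjust prices).} On every edge with an accepted bid $(k,b)$, set
\begin{equation}\label{eq:price}
p_{ij}\leftarrow p_{ij}+\tfrac14\eta_{ij}\,b\,\phi_{ij,k},\qquad\text{and then}\qquad \eta_{ij}\leftarrow(1+\gamma b^2)\eta_{ij}.
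\end{equation}
\end{itemize}
After the last round, agent $i$ settles at $\bar x_i:=\frac1R\sum_{t<R}x_i^t$.

A cut passes through the mean of $\pi_a$, so $P_a$ remains a convex body. The algorithm is therefore well defined for every noise realization.

\begin{remark}\normalfont
The design rests on two observations.
\begin{itemize}
\item[1)] By convexity, the disagreement on an edge adds at most $\alpha\sigma$ to the constraint value. Its bid is heard with probability of order $\sigma^2$, and then raises a potential by an amount proportional to $\alpha^2$. The expected progress is thus proportional to $(\alpha\sigma)^2$, however weak the channel is. A round costs order $\delta_t^{-2}$ steps, and $\E\delta_t^{-2}$ is only logarithmic in $1/\epsilon$.
\item[2)] A price that is too high causes no violation, so there may be no channel over which to lower it. None is needed, because the coefficient $\rho t$ of the cost in \eqref{eq:cost} keeps growing and dilutes old prices.
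\end{itemize}
\end{remark}

\section{Performance Analysis of CBD}\label{sec:analysis}

We first bound the number of corrections at each node and edge. From this we derive the settling time, and we then show that it is nearly optimal.

\subsection{Local Mistake Bound}

\begin{theorem}\label{thm:mistake}
(Local Mistake Bound). Under Assumption~\ref{ass:convex}, consider a run of CBD in which all audits are correct and every accepted bid is the one that the agent made. Then
\begin{equation}\label{eq:avgs}
\frac1R\sum_{t<R}\sum_{i=1}^Ns_i^t\le f^*+2\rho N .
\end{equation}
Moreover, every node is cut at most $M$ times, and on every edge the accepted bids satisfy $\sum b^2\le M$.
\end{theorem}

Theorem~\ref{thm:mistake} is deterministic, and it allows any set of bids to go unheard. Each correction multiplies a local weight, while the sum of all weights stays below $NR$. This is why the network size enters only through a logarithm.

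\subsection{Settling Time}

\begin{theorem}\label{thm:main}
(Near-Optimal Settling Time). Under Assumptions~\ref{ass:convex}--\ref{ass:config}, every action applied by CBD satisfies the hard constraints. With probability at least $1-\zeta$, CBD settles within
\begin{equation}\label{eq:T}
T=\tO\Big(\frac{\chi\,d^5}{\epsilon^2}\Big)
\end{equation}
time steps, and $\bar x$ is an $\epsilon$-solution of \eqref{eq:prob}. With greedy coloring, $T=\tO(\Delta d^6/\epsilon^2)$.
\end{theorem}

The bound counts every step applied to the plant, including those used for signaling. It does not count local arithmetic. As in the center-of-gravity method, we assume that the agents can evaluate integrals and solve known optimization problems exactly. The dimensions of these computations depend only on $d$.

The probing actions are not small perturbations of the current proposal. Their total cost is still sublinear in the horizon.

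\begin{corollary}
(Cumulative Performance). Given a horizon of $H\ge8\chi d^5$ steps, run CBD with $\epsilon=(\chi d^5/H)^{1/3}$. With probability at least $1-\zeta$, the sums of $(f-f^*)/N$ and of each $(g_j)_+$ over the first $H$ applied actions are at most $\tO\big((\chi d^5)^{1/3}H^{2/3}\big)$.
\end{corollary}

Indeed, each sum is at most $2T+\epsilon H$ by Theorem~\ref{thm:main}.

\subsection{Lower Bound}

\begin{proposition}\label{prop:lower}
There is $N_0$ such that the following holds for $N\ge N_0$ and $\epsilon\le\frac18$. Consider any randomized central controller that sees all readings and uses at most $\log N/(128\epsilon^2)$ steps. On some instance with $d=\Delta=1$ and standard Gaussian noise, it outputs an $\epsilon$-solution with probability less than $\frac12$.
\end{proposition}

For fixed $d$ and $\Delta$, central control can therefore improve on \eqref{eq:T} by at most logarithmic factors. Some polynomial dependence on $d$ is necessary already for one agent \cite{shamir}. We do not claim that the exponent of $d$ is optimal, or that the factor $\chi$ is necessary.

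\section{Conclusion}\label{sec:concl}

We have shown that the multi-agent problem of \cite{chen} can be solved from noisy local measurements, without messages, at the statistically optimal rate. On sparse networks the time depends only polylogarithmically on the number of agents. The result concerns a static plant and uses a common reading of each constraint. It remains open whether the same time is achievable when the agents read a constraint with separate noises, and whether the cumulative bounds can be reduced to order $\sqrt H$ under this information pattern.

\appendices
\section{Lemmas and Proofs}

\subsection{Auxiliary Results}

We use two published results.

\emph{Gr\"unbaum's inequality} \cite[Lemma 5.12]{lovasz}. Under a log-concave probability density, every halfspace containing the mean has mass at least $1/e$. Hence a halfspace whose boundary passes through the mean has mass at most $1-1/e<e^{-1/3}$.

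\emph{Noisy convex minimization} \cite[Theorem 2]{fokkema}. Let $D\subset\R^n$ be a convex body and let $F:D\to[0,1]$ be convex. Suppose that the evaluation noise $\xi$ satisfies $\E\xi=0$ and $\E e^{\xi^2}\le2$, conditionally on the past and the query. There is an algorithm whose $Q$ queries $x_q\in D$ satisfy
\[
\sum_{q\le Q}\big(F(x_q)-\inf F\big)\le n^{3/2}\sqrt Q\ \mathrm{polylog}(Q,n,1/\zeta')
\]
with probability at least $1-\zeta'$. By convexity, the average of the queries is then $\delta$-optimal for some $Q\le n^3\delta^{-2}\,\mathrm{polylog}(n,1/\delta,1/\zeta')$.

The next two lemmas are standard. The first is the comparison with the exponential law from reliability theory \cite{barlow}.

\begin{lemma}\label{lem:exp}
Let $U\ge0$ have a log-concave density and mean $\mu$. Then $\E e^{\lambda U}\le1/(1-\lambda\mu)$ for every real $\lambda<1/\mu$.
\end{lemma}

\begin{proof}
The function $S(r)=\Pr(U>r)$ is log-concave and $S(0)=1$. Hence $S(r)-e^{-r/\mu}$, whose integral over $[0,\infty)$ is zero, is nonnegative up to some $r_0$ and nonpositive afterwards. Let $\varphi(r)=e^{\lambda r}$. Since $\varphi'$ is nondecreasing,
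\[
\E e^{\lambda U}-\frac1{1-\lambda\mu}=\int_0^\infty\big(\varphi'(r)-\varphi'(r_0)\big)\big(S(r)-e^{-r/\mu}\big)\,\mathrm{d}r\le0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mart}
Let $(\sF_t)$ be a filtration. For $t<R$, let $Y_t\in[0,1]$ be $\sF_{t+1}$-measurable, and put $\mu_t:=\E[Y_t\mid\sF_t]$. Each of the following bounds holds with probability at least $1-\zeta_0$:
\[
\sum_t\mu_t\le2\sum_tY_t+2\log\frac1{\zeta_0},\qquad\quad \sum_tY_t\le2\sum_t\mu_t+\log\frac1{\zeta_0}.
\]
\end{lemma}

\begin{proof}
On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. So $\exp\sum_t(\mu_t/2-Y_t)$ and $\exp\sum_t(Y_t-2\mu_t)$ have expectation at most one. Apply Markov's inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:audit}}

The proof adapts the classical reduction of separation to optimization \cite{gls}. If $\delta\ge2$, return $\ell\equiv-1$. Otherwise let $\delta':=\delta/5$, and define
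\[
\mathcal Y:=\{y:\ y^\top(x-z)\le2\ \ \forall x\in D\},\qquad F_y(x):=F(x)-y^\top(x-z),\qquad \psi(y):=\min_DF_y .
\]
The set $\mathcal Y$ is a convex body, because $D$ is bounded and $z$ is interior. The function $\psi$ is concave, and $-3\le\psi\le F(z)$ on $\mathcal Y$. A subgradient $y^*$ of $F$ at $z$ lies in $\mathcal Y$ and satisfies $\psi(y^*)=F(z)$.

Fix $y\in\mathcal Y$ and consider the convex body $D_y:=\{x\in D:y^\top(x-z)\ge-2\}$. Outside $D_y$ we have $F_y>1\ge F_y(z)$, so the minimum is attained in $D_y$. On $D_y$ we have $|F_y|\le3$. Noisy convex minimization applies to $(F_y+3)/6$ on $D_y$, since $\E e^{\xi^2/36}\le(1-\frac1{18})^{-1/2}\le2$. We then average further readings at the returned point. With $\tO(d^3/\delta^2)$ evaluations, this gives $x\in D$ and a number $q$ with
\begin{equation}\label{eq:inner}
F_y(x)\le\psi(y)+\delta',\qquad |q-F_y(x)|\le\delta',
\end{equation}
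except with probability $\zeta_0/L$, where $L:=\lceil3d\log(4/\delta')\rceil$.

Start from $\mathcal Y_1=\mathcal Y$. For $k=1,\dots,L$, let $y_k$ be the centroid of $\mathcal Y_k$, obtain $(x_k,q_k)$ as above, and set
\[
\mathcal Y_{k+1}:=\{y\in\mathcal Y_k:(y-y_k)^\top(x_k-z)\le0\}.
\]
Suppose that \eqref{eq:inner} holds in all $L$ calls. We claim that $\max_k\psi(y_k)\ge F(z)-2\delta'$.

This follows from \eqref{eq:inner} if some $x_k=z$. Otherwise Gr\"unbaum's inequality gives $\mathrm{vol}\,\mathcal Y_{L+1}<(\delta'/4)^d\,\mathrm{vol}\,\mathcal Y$. So some point $y$ of $(1-\delta'/4)y^*+(\delta'/4)\mathcal Y$ is removed at some step $k$. Concavity gives $\psi(y)\ge F(z)-\delta'$, while
\[
\psi(y)\le F_y(x_k)=F_{y_k}(x_k)-(y-y_k)^\top(x_k-z)\le\psi(y_k)+\delta' .
\]
This proves the claim.

Choose $k$ with the largest $q_k$ and return $\ell(x):=q_k-2\delta'+y_k^\top(x-z)$. Since $q_k\le\psi(y_k)+2\delta'$, we have $\ell\le F$. The claim and \eqref{eq:inner} give $q_k\ge F(z)-3\delta'$, so $\ell(z)\ge F(z)-\delta$. \hfill$\square$

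\subsection{Proof of Lemma~\ref{lem:span}}

We use a barycentric spanner \cite{awerbuch} of the polar body
\[
C:=\{y:y^\top(x-z)\le1\ \ \forall x\in\sX_i\}.
\]
Choose $y_1,\dots,y_{n_i}\in C$ maximizing $|\det(y_1,\dots,y_{n_i})|$. The maximum is positive. By Cramer's rule, every $y\in C$ is a combination of these vectors with coefficients in $[-1,1]$. The functions $\phi_k(x):=1-y_k^\top(x-z)$ are nonconstant, nonnegative on $\sX_i$, and equal to one at $z$.

Given $x\in\sX_i$, let $\alpha\in[0,1]$ be the least number with $x-z\in\alpha(\sX_i-z)$. Then $x=(1-\alpha)z+\alpha v$ for some $v\in\sX_i$. By polarity,
\[
\alpha=\max_{y\in C}y^\top(x-z)\le\sum_k|y_k^\top(x-z)|\le n_i\max_k|\phi_k(x)-1| .
\]
This proves the lemma. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:mistake}}

Let $\nu_a$ be the uniform probability measure on $W_a$. Define
\begin{equation}\label{eq:Phi}
\Phi_a:=-\tau_a\log\int_{P_a}e^{-c_a/\tau_a}\,\mathrm{d}\nu_a=\min_\pi\big\{\E_\pi c_a+\tau_a\,\mathrm{KL}(\pi\|\nu_a)\big\},
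\end{equation}
where the minimum is over probability measures on $P_a$. The equality is the Gibbs variational principle. It shows that $\Phi_a$ is nondecreasing in $\tau_a$.

Let $\Phi^t:=\sum_a\Phi_a$ and $\sT^t:=\sum_a\tau_a$ at the start of round $t$, where $t=R$ denotes the final state. There are at most $N\Delta$ constraints and at most $N\Delta$ edges. Hence
\[
\Phi^0=0,\qquad \sT^0\le N+(N+3N\Delta)/\Delta\le5N .
\]

\noindent\textbf{Step 1)} \emph{Bound the potential from above.}

Put $w_i^*:=(x_i^*,f_i(x_i^*))$, $w_j^*:=x^*_{\sS_j}$, and $Q_a:=(1-\rho)w_a^*+\rho W_a$. Since $h_a(w_a^*)\le0$ and $h_a\le2$, convexity gives $h_a\le2\rho$ on $Q_a$. Whenever node $a$ is cut, \eqref{eq:correct} gives $\ell_a\le2\rho<\ell_a(w_a)$ on $Q_a$. Thus $\ell_a$ is nonconstant, and $Q_a\subseteq P_a$ at all times.

In \eqref{eq:Phi}, take $\pi$ uniform on $Q_a$. Its divergence from $\nu_a$ is $\dim(W_a)\log(1/\rho)\le B$. For each edge $(i,j)$, the block of agent $i$ has the same mean on $Q_i$ and on $Q_j$, namely $(1-\rho)x_i^*+\rho\,\mathrm{centroid}(\sX_i)$. The prices are affine, so they cancel in the sum over nodes. The coordinate $s$ has mean $(1-\rho)f_i(x_i^*)$ on $Q_i$. Therefore
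\begin{equation}\label{eq:upper}
\Phi^R\le\rho R(1-\rho)f^*+B\sT^R .
\end{equation}

\noindent\textbf{Step 2)} \emph{Bound the increase of the potential in one round from below.}

First update $P_a$ and $c_a$ while keeping $\tau_a$ fixed. By \eqref{eq:cost}, $\tau_a$ is a sum of weights $\omega_r$. We attach a nonnegative function $Z_r$ to each of them:
\begin{itemize}
\item to the unit weight of an agent node, $Z_r=e^{-\rho s}$;
\item to $\theta_a$, the indicator of the halfspace in \eqref{eq:cut} if there is a cut, and $1$ otherwise;
\item to $\eta_{ij}$, the function $e^{-b\phi_{ij,k}/4}$ at node $i$ and $e^{b\phi_{ij,k}/4}$ at node $j$ if the bid $(k,b)$ is accepted, and $1$ otherwise.
\end{itemize}
The exponents $\omega_r/\tau_a$ sum to one. By H\"older's inequality, the change of $\Phi_a$ is
\begin{equation}\label{eq:holder}
-\tau_a\log\E_{\pi_a}\prod_rZ_r^{\omega_r/\tau_a}\ \ge\ -\sum_r\omega_r\log\E_{\pi_a}Z_r .
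\end{equation}

We bound the terms on the right separately. By Hoeffding's lemma, the unit weight of agent $i$ contributes at least $\rho s_i-\rho^2/2$. By Gr\"unbaum's inequality, a cut contributes at least $\theta_a/3$.

Now consider an accepted bid $(k,b)$ on edge $(i,j)$, and put $\kappa:=b/4$ and $\mu:=\phi_{ij,k}(x_i)$. Under both $\pi_i$ and $\pi_j$, the variable $\phi_{ij,k}$ is nonnegative and has a log-concave density. Its means are $\mu$ and $1$, respectively. By \eqref{eq:bid}, $\kappa\mu\ge\kappa(1+b)>-1$. Lemma~\ref{lem:exp} shows that the two endpoints together contribute at least $\eta_{ij}\log[(1+\kappa\mu)(1-\kappa)]$. Since $|b|\le1$,
\[
(1+\kappa\mu)(1-\kappa)\ge1+\kappa b-\kappa^2(1+b)\ge1+b^2/8 .
\]
The contribution is thus at least $\eta_{ij}b^2/9$.

Next update the temperatures. This cannot decrease any $\Phi_a$, and it gives
\[
\sT^{t+1}-\sT^t=\gamma\sum_{\text{cuts}}\theta_a+2\gamma\sum_{\text{accepted}}\eta_{ij}b^2 .
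\]
Since $2B\gamma=1/18$, we conclude that
\begin{equation}\label{eq:step}
\Phi^{t+1}-\Phi^t\ge\rho\sum_is_i^t-\tfrac12\rho^2N+2B(\sT^{t+1}-\sT^t).
\end{equation}

\noindent\textbf{Step 3)} \emph{Compare the two bounds.}

Sum \eqref{eq:step} over $t$, use \eqref{eq:upper}, and divide by $\rho R$. We obtain
\begin{equation}\label{eq:key}
\frac1R\sum_{t<R}\sum_is_i^t+\frac{B\sT^R}{\rho R}\le(1-\rho)f^*+\frac{\rho N}2+\frac{10BN}{\rho R}\le f^*+2\rho N,
\end{equation}
because $|f^*|\le N$ and $R\ge20B/\rho^2$. This proves \eqref{eq:avgs}.

Since $s_i^t\ge-1$, \eqref{eq:key} also gives $\sT^R\le3N\rho R/B\le NR$. Each weight $\theta_a$ or $\eta_{ij}$ ends at $\Delta^{-1}\prod_t(1+\gamma r_t)$. Here $r_t\in[0,1]$ is the indicator of a cut, or the square of the accepted bid (zero if there is none). The weight is at most $\sT^R$, and $\log(1+\gamma r_t)\ge\gamma r_t/2$. Hence
\[
\sum_tr_t\le\frac2\gamma\log(N\Delta R)\le M .
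\]
This proves Theorem~\ref{thm:mistake}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}

Agent $i$ applies only $x_i$, $z_{ij}$, $v_{ij}$, its blocks of the audit queries, and $\bar x_i$. All of these lie in $\sX_i$. Scopes of equal color are disjoint, so no agent is asked for two actions at once. The rest of the proof has four steps.

\vspace{2pt}
\noindent\textbf{Step 1)} \emph{Control the measurement errors.}

There are at most $2N\Delta R$ audits, and each is incorrect with probability at most $\zeta_0$. In one round a constraint has at most $d(2K+3)\le5dK$ polling blocks. By the sub-Gaussian tail bound, the average noise in a block exceeds $\delta_t/(5d)$ in absolute value with probability at most $\zeta_0$.

Suppose that none of these failures occurs. A block in which agent $i$ applies $z_{ij}$ differs from the reference by at most $2\delta_t/(5d)$, so its bid is not accepted. Theorem~\ref{thm:mistake} therefore applies. We also have the following two implications.
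\begin{itemize}
\item[(a)] If $h_a(w_a^t)>2\rho+\delta_t$, then node $a$ is cut, by \eqref{eq:correct}.
\item[(b)] If $b_{ij}^t\ne0$ and $\sigma_{ij}^t\ge\delta_t/d$, then the bid is accepted, since its block exceeds the reference by at least $3\delta_t/(5d)$.
\end{itemize}

\noindent\textbf{Step 2)} \emph{Pass from the detected errors to all errors.}

Let $\sF_t$ be generated by all randomness used before round $t$. The quantities $w_a^t$, $b_{ij}^t$ and $\sigma_{ij}^t$ are $\sF_t$-measurable, and $V_t$ is independent of $\sF_t$. Put $\hat\sigma_{ij}^t:=(\sigma_{ij}^t-\rho/d)_+\le2$. For a node and for an edge, respectively, consider
\begin{align*}
Y_t&=\mathbf 1\{h_a(w_a^t)>2\rho+\delta_t\},& \E[Y_t\mid\sF_t]&=\frac{(h_a(w_a^t)-3\rho)_+^2}{4d^2},\\
Y_t&=(b_{ij}^t)^2\,\mathbf 1\{\sigma_{ij}^t\ge\delta_t/d\},& \E[Y_t\mid\sF_t]&=\frac{(b_{ij}^t\hat\sigma_{ij}^t)^2}{4}.
\end{align*}
Apply the first bound of Lemma~\ref{lem:mart} to each of these at most $3N\Delta$ sequences. On the event of Step 1, implications (a) and (b) and Theorem~\ref{thm:mistake} give $\sum_tY_t\le M$. Since $\log(1/\zeta_0)\le M$, the conditional means sum to at most $4M$. The Cauchy--Schwarz inequality and \eqref{eq:R} now give, for every node and every edge,
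\begin{equation}\label{eq:avg}
\frac1R\sum_th_a(w_a^t)\le3\rho+4d\sqrt{M/R}\le4\rho,\qquad \frac1R\sum_t|b_{ij}^t|\,\hat\sigma_{ij}^t\le4\sqrt{M/R}\le\frac\rho d .
\end{equation}

\noindent\textbf{Step 3)} \emph{Show that $\bar x$ is an $\epsilon$-solution.}

By convexity, \eqref{eq:avgs} and \eqref{eq:avg},
\[
f(\bar x)\le\frac1R\sum_t\sum_i\big(s_i^t+h_i(w_i^t)\big)\le f^*+6\rho N .
\]
Next fix a constraint $j$ and a round. Replace the blocks $z_{ij}$ by $x_i$ one at a time, in increasing order of $i$. When block $i$ is replaced, the other blocks are exactly those used in the poll of $(i,j)$. Since $x_i=(1-\alpha_{ij})z_{ij}+\alpha_{ij}v_{ij}$ and $G_{ij}$ is convex,
\[
g_j(x_{\sS_j})-g_j(w_j)=\sum_{i\in\sS_j}\big(G_{ij}(x_i)-G_{ij}(z_{ij})\big)\le\sum_{i\in\sS_j}\alpha_{ij}\sigma_{ij}.
\]
By \eqref{eq:bid} and $\alpha_{ij}\le1$,
\[
\alpha_{ij}\sigma_{ij}\le\frac\rho d+\alpha_{ij}\hat\sigma_{ij}\le\frac\rho d+\frac{2n_i\rho}d+2n_i|b_{ij}|\hat\sigma_{ij}.
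\]
Sum over $i\in\sS_j$, using $|\sS_j|\le\sum_{i\in\sS_j}n_i\le d$, and average over the rounds. Convexity and \eqref{eq:avg} give
\[
g_j(\bar x_{\sS_j})\le\frac1R\sum_tg_j(x^t_{\sS_j})\le4\rho+\rho+2\rho+2\rho<\epsilon .
\]

\noindent\textbf{Step 4)} \emph{Bound the duration.}

In round $t$, an audit takes $\tO(d^4/\delta_t^2)$ steps. Since $\delta_t\le3d$, the polls of one constraint take $\tO(d^3/\delta_t^2)$ steps. So the round takes $\tO(\chi d^4)\,\delta_t^{-2}$ steps. Moreover,
\[
\E\,\delta_t^{-2}=\int_0^2\frac{r}{2(\rho+rd)^2}\,\mathrm{d}r\le\frac1{2d^2}\log\Big(1+\frac{2d}\rho\Big).
\]
The second bound of Lemma~\ref{lem:mart}, with $Y_t=\rho^2/\delta_t^2$, gives
\[
\sum_t\delta_t^{-2}\le\frac R{d^2}\log\Big(1+\frac{2d}\rho\Big)+\frac{\log(1/\zeta_0)}{\rho^2}=\tO\Big(\frac d{\epsilon^2}\Big).
\]
This proves \eqref{eq:T}. The number of failure events excluded above is at most
\[
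2N\Delta R+5dKN\Delta R+3N\Delta+1\le11N\Delta dKR .
\]
Each has probability at most $\zeta_0$, so their union has probability at most $\zeta$ by \eqref{eq:par}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $m=N$, $\sS_i=\{i\}$, $\sX_i=[0,1]$, $f_i(x)=-x$ and $g_i(x)=x-\omega_i$. Let the $\omega_i$ be independent and uniform on $\{0,8\epsilon\}$, and let all noises be independent. Then $f^*=-\sum_i\omega_i$.

We may assume that the controller uses exactly $T\le\log N/(128\epsilon^2)$ steps. After the known actions are subtracted, its informative data are $T$ samples from $\mathcal N(-\omega_i,1)$ for each $i$. Given $\omega_i$, their log-likelihood ratio $\Lambda_i$ has mean $\pm A/2$ and variance $A$, where $A=64\epsilon^2T\le\frac12\log N$.

Call $i$ \emph{uncertain} if $|\Lambda_i|\le\frac12\log N$. By Chebyshev's inequality, this fails with probability at most $8/\log N$. So with probability $1-o(1)$, all but $N/16$ indices are uncertain, and at least $3N/8$ indices have $\omega_i=8\epsilon$.

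Let $x$ be the output and $I:=\{i:x_i>\epsilon\}$. If $x$ is an $\epsilon$-solution, then $\omega_i=8\epsilon$ on $I$. Also, the numbers $\omega_i+\epsilon-x_i$ are nonnegative and sum to at most $2\epsilon N$. Hence at most $N/4$ indices outside $I$ have $\omega_i=8\epsilon$. Up to an event of probability $o(1)$, success thus requires that $I$ contain at least $N/16$ uncertain indices, none of which has $\omega_i=0$.

Given the data and the controller's randomness, $I$ is fixed and the $\omega_i$ are independent. Each uncertain index has $\omega_i=0$ with conditional probability at least $1/(1+\sqrt N)$. The success probability is therefore at most
\[
o(1)+\exp\Big(-\frac N{16(1+\sqrt N)}\Big),
\]
which tends to zero uniformly in $\epsilon$ and in the controller. For large $N$, some fixed $\omega$ thus gives a success probability below $\frac12$. \hfill$\square$

\end{document}
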